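# A Short Proof of Consistency for a Kullback–Leibler Discrepancy Estimator in Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hannig & Lee (2006) choose the bandwidth for kernel smoothing of Poisson counts by minimizing an estimator of the Kullback–Leibler (KL) discrepancy. Their main theorem bounds the bias and variance of the estimation error and shows that the relative error vanishes. This article gives a short proof in their setting: a regular grid with periodic indexing, a Lipschitz regression function bounded away from 0 and ∞, and a compact, symmetric, unimodal kernel. Two misprints in the original formulation are corrected, and examples show that both corrections are necessary. The proof uses no large deviation estimates and needs neither the mean nor the variance of the discrepancy itself. It also gives a stronger result. With $n$ observations, $b$ of them under the kernel, and lumping parameter $k$, the variance bound improves from $O(b/n)$ to $O(1/n)$, and consistency holds whenever $k<b$, $b\to\infty$ and $b=o\{\min(n^{1/2},k^2)\}$.

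*Key words and phrases:* bandwidth selection; harmonic numbers; kernel smoothing; Kullback–Leibler discrepancy; Poisson counts; small-ball probability.

*AMS classification:* Primary 62G08, secondary 62G20.

## 1 Introduction

We study a Poisson regression model on a regular grid. The data are independent counts

$$y_j\sim P(f_j),\qquad f_j=f(j/n),\qquad j=0,\ldots,n-1, \tag{1}$$

where $P(\lambda)$ is the Poisson law with mean $\lambda$ and $f$ is an unknown function on $[0,1]$. Subscripts of $y$ and $f$ are read modulo $n$, and a *lag* is an integer $m$ with $-n/2<m\le n/2$. For a kernel $K$ and a bandwidth $h>0$, the smoothed estimate of $f_j$ is

$$\hat f_j=\sum_m w_m y_{j+m},\qquad w_m=\frac{K\{m/(nh)\}}{\sum_l K\{l/(nh)\}}, \tag{2}$$

with both sums taken over all lags. Its quality is measured by the KL discrepancy

$$\Delta_{\rm KL}(\hat f,f)=\frac1n\sum_{j=0}^{n-1}d_j,\qquad d_j=f_j-\hat f_j+\hat f_j\log\frac{\hat f_j}{f_j}, \tag{3}$$

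where $0\log0=0$. Because (3) involves $f$, Hannig & Lee (2006) construct an estimator of it and select $h$ by minimizing that estimator. Their Theorem 1 establishes the consistency of the estimator.

Our aim is a simpler proof of that theorem. The only earlier proof we know is the original one. It treats logarithmic and inverse Poisson moments by separate upper and lower Taylor bounds, with large deviation estimates for the tails. It then keeps the discrepancy away from zero by bounding its mean from below and its variance from above. The bound on the mean takes a further large deviation estimate, uniform over the grid, and the details of the bound on the variance are omitted. None of these steps is needed here.

Related work includes Hannig & Lee (2004), who treat the corresponding problem for periodograms. For Poisson data, Deledalle (2017) estimates the KL risk with its arguments reversed, without bias up to an additive constant.

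Several of our tools come from elsewhere. The Poisson shift identity is that of Chen (1975) and Hudson (1978); Adell, Lekuona & Yu (2010) use it to pass between $E(Y\log Y)$ and $E\log(Y+1)$. The formula for the mean of a Poisson harmonic number appears, in an equivalent form, in the work of Grassberger (2003, Eq. 21) on entropy estimation. Bounding a nonnegative average from below by counting its terms that are not small is the idea of the small-ball method of Mendelson (2015). From Hannig & Lee (2006) we keep the elementary handling of the Lipschitz terms in the bias and the device of counting nonzero covariances. No result of these papers is assumed in the proof.

Section 2 states the theorem and describes the argument, and Section 3 comments on its scope. Appendix A contains the complete proof. Appendix B justifies the two corrections.

## 2 Theoretical Results

### 2.1 The Estimator and Its Consistency

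Fix an integer $k\ge0$ with $N=2k+1\le n$, and lump $N$ neighboring counts into $y_j^k=\sum_{|m|\le k}y_{j+m}$. Put $G(0)=-2.10898$ and

$$G(y)=\log y+\frac1{2y}-\frac{1.36177}{y^2}+\frac{2.15204}{y^3},\qquad y=1,2,\ldots.$$

Hannig & Lee estimate $\log f_j$ and $f_j\log f_j$, respectively, by

$$\alpha_j^k=G(y_j^k)-\log N,\qquad \beta_j^k=\frac{y_j^k}{N}\log\frac{y_j^k}{N}-\frac1{2N}I_{\{y_j^k>0\}}.$$

Their estimator of (3) is

$$\hat\Delta^k_{\rm KL}(h)=\frac1n\sum_{j=0}^{n-1}\Big(y_j-\hat f_j+\hat f_j\log\hat f_j-\alpha_j^k\sum_{|m|>k}w_my_{j+m}-\beta_j^k\sum_{|m|\le k}w_m\Big). \tag{4}$$

By a compact, symmetric, unimodal kernel we mean an even function $K:\mathbb R\to[0,\infty)$ that is nonincreasing on $[0,\infty)$ and has support $[-a,a]$ with $0<a<\infty$. We write $b$ for the number of observations under the kernel, that is, the number of lags with $|m|\le anh$.

**Theorem 1.** *Let $K$ be such a kernel, and let $f$ be Lipschitz with constant $D$. Assume that $M_1=\max f$ and $M_2=\min f$ satisfy $0<M_2\le M_1<\infty$, and put $\Lambda=\max(-\log M_2,\log M_1)$. Then, whenever $N=2k+1\le n$,*

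$$\big|E\{\hat\Delta^k_{\rm KL}(h)-\Delta_{\rm KL}(\hat f,f)\}\big|\le\frac{C_1M_1}{M_2^2N^2}+\frac{C_2}{M_2bN}+\frac{C_3M_1Dk(k+1)}{M_2Nn}+\frac{C_4Dk(k+1)}{nb}(1+2\Lambda), \tag{5}$$

*with $C_1,\ldots,C_4$ depending only on $K$, and*

$$\operatorname{var}\{\hat\Delta^k_{\rm KL}(h)-\Delta_{\rm KL}(\hat f,f)\}\le\frac Cn, \tag{6}$$

*with $C$ depending only on $M_1$ and $M_2$.*

*If, as $n\to\infty$, we have $k<b$, $b\to\infty$ and $b=o\{\min(n^{1/2},k^2)\}$, then*

$$\frac{\hat\Delta^k_{\rm KL}(h)-\Delta_{\rm KL}(\hat f,f)}{\Delta_{\rm KL}(\hat f,f)}\to0\quad\text{in probability.} \tag{7}$$

**Remark 1.** We have corrected two misprints in the original formulation, for which we follow the manuscript revised on August 19, 2004.

(i) The first inner sum in (4) is printed there over $|m|\ge k$, which counts the lags $\pm k$ twice. The construction in Appendix B of that paper gives $|m|>k$.

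(ii) The first term of the bias bound is printed with $M_2$ in place of $M_2^2$. The original proof bounds this term by $M_1O(\lambda^{-2})$ with $\lambda\ge M_2N$, which gives $M_2^2$. The printed form follows from (5) if $M_2\ge1$, or if $C_1$ may depend on $M_2$.

Appendix B below shows that the statement is false if either misprint is kept.

**Remark 2.** With these corrections, Theorem 1 contains the whole of the original theorem. The original has a fifth nonnegative term in (5) and has $Cb/n$ in (6). For (7) it requires $b=o\{\min(n^{1/3},k^2)\}$ and at least polynomial growth of $b$.

### 2.2 Main Ideas of the Proof

First, up to its normalization by $N$, the statistic $\alpha_j^k$ is a small perturbation of a harmonic number minus Euler's constant. The Poisson mean of a harmonic number is known exactly. After a shift of the count, the same formula also handles $\beta_j^k$, so one computation gives both biases for every value of the Poisson mean.

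Secondly, the term $\hat f_j\log\hat f_j$ cancels from the estimation error, which is therefore a convex combination of errors involving one lag each. For a single lag, each nonlinear summand has variance $O(1/N)$ and is correlated with $O(N)$ others. This gives (6), and the shape and width of the kernel play no part.

Thirdly, (7) requires only that the discrepancy is rarely much smaller than $1/b$. Each $\hat f_j$ is asymptotically normal with variance at least $M_2/b$, so each $d_j$ is rarely much smaller than $1/b$. Markov's inequality passes this property to their average, whatever their dependence.

## 3 Concluding Remarks

The proof uses the kernel only through the properties of the weights listed in (12) below. It therefore applies to any periodic moving average with those properties. The Lipschitz condition enters only through the bias.

As in the original theorem, (7) concerns deterministic sequences of bandwidths. We make no claim about uniformity in $h$ or about the optimality of the selected bandwidth.

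## A Proof of Theorem 1

We begin with a lemma about a single Poisson variable.

**Lemma 1.** *Let $Y\sim P(\lambda)$, and set*

$$A=G(Y)-\log\lambda,\qquad B=Y\log(Y/\lambda)-\tfrac12I_{\{Y>0\}}.$$

*There is an absolute constant $c$ such that, for every $\lambda>0$,*

$$|E(A)|\le c/\lambda^2,\qquad |E(B)|\le c/\lambda, \tag{8}$$

$$E(A^2)\le c/\lambda,\qquad E(B^2)\le c(1+\lambda). \tag{9}$$

**Proof of (8):** Shifting the index in the Poisson series gives

$$E\{Y\phi(Y)\}=\lambda E\phi(Y+1),\qquad E\frac1{Y+1}\le\frac1\lambda,\qquad E\frac1{(Y+1)(Y+2)}\le\frac1{\lambda^2}, \tag{10}$$

the first for any $\phi$ for which the expectations exist. Let

$$H_y=\sum_{i=1}^y\frac1i=\int_0^1\frac{1-(1-t)^y}{t}\,dt,$$

and let $\gamma$ be Euler's constant. Since $E(1-t)^Y=e^{-\lambda t}$,

$$E(H_Y)=\int_0^\lambda\frac{1-e^{-s}}s\,ds=\gamma+\log\lambda+\int_\lambda^\infty\frac{e^{-s}}s\,ds.$$

The second equality and the expansion $H_y=\gamma+\log y+1/(2y)+O(y^{-2})$ are classical (Abramowitz & Stegun 1964, Chs. 5 and 6). The last integral is positive and at most $e^{-\lambda}/\lambda\le\lambda^{-2}$.

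Now let $g$ be any real function on $\{0,1,\ldots\}$ with $g(y)=\log y+1/(2y)+O(y^{-2})$ as $y\to\infty$. For some constant $c_g$ we have $|g(y)-H_y+\gamma|\le c_g/\{(y+1)(y+2)\}$ for all $y\ge0$. By (10),

$$|Eg(Y)-\log\lambda|\le(1+c_g)/\lambda^2. \tag{11}$$

The choice $g=G$ bounds $E(A)$. The function $g(y)=\log(y+1)-1/\{2(y+1)\}$ also has the required expansion, and for it (10) gives $E(B)=\lambda\{Eg(Y)-\log\lambda\}$. This proves (8).

**Proof of (9):** We use $(\log u)^2\le u+u^{-1}-2$, which is the inequality $t^2\le2\cosh t-2$ at $t=\log u$. Together with (10) and $E(Y-\lambda)^2=E(Y-\lambda)^3=\lambda$, it gives

$$E\Big(\log\frac{Y+1}\lambda\Big)^2\le\frac{\lambda+1}\lambda+1-2=\frac1\lambda,\qquad E\Big(Y\log\frac Y\lambda\Big)^2\le\frac{E\{Y(Y-\lambda)^2\}}\lambda=1+\lambda.$$

The second bound settles $E(B^2)$. The first settles $E(A^2)$, because $\{G(Y)-\log(Y+1)\}^2$ is at most a constant times $1/(Y+1)$, whose mean is at most $1/\lambda$. ∎

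**The weights.** With $c_K=3K(0)/K(a/2)$, we have

$$\sum_mw_m=1,\qquad 0\le w_m\le c_K/b,\qquad\text{at most } b \text{ of the } w_m\text{ are nonzero}. \tag{12}$$

Only the upper bound needs an argument. Let $r$ be the largest $|m|$ among the $b$ lags under the kernel, so that $b\le2r+1$. At least $(2r+1)/3$ lags satisfy $|m|\le r/2$, and each contributes at least $K(a/2)>0$ to the denominator in (2). The numerator is at most $K(0)$.

**Decomposition of the error.** The lumped count $y_j^k$ is Poisson with mean $N\bar f_j$, where

$$\bar f_j=N^{-1}\sum_{|m|\le k}f_{j+m}\in[M_2,M_1].$$

Let $A_j$ and $B_j$ be the variables of Lemma 1 for $Y=y_j^k$. Then

$$\alpha_j^k=\log\bar f_j+A_j,\qquad \beta_j^k=(y_j^k\log\bar f_j+B_j)/N.$$

Write $\Delta=\Delta_{\rm KL}(\hat f,f)$ and $T=\hat\Delta^k_{\rm KL}(h)-\Delta$. Subtracting (3) from (4) gives

$$T=\sum_mw_mT_m,\qquad T_m=\frac1n\sum_{j=0}^{n-1}(L_{jm}-R_{jm}), \tag{13}$$

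where

$$\begin{aligned}
L_{jm}&=y_j-f_j+y_{j+m}\log f_j-y_{j+m}\log\bar f_j, & R_{jm}&=y_{j+m}A_j, &&\text{if } |m|>k,\\
L_{jm}&=y_j-f_j+y_{j+m}\log f_j-(y_j^k/N)\log\bar f_j, & R_{jm}&=B_j/N, &&\text{if } |m|\le k.
\end{aligned}$$

In the first line, $y_{j+m}$ and $A_j$ are independent.

**Proof of (5):** Put $\delta_j=N^{-1}\sum_{|m|\le k}|f_{j+m}-f_j|$, so that $|\bar f_j-f_j|\le\delta_j$. On $[M_2,M_1]$ we have $|\log u|\le\Lambda$, and the functions $\log u$ and $u\log u$ have Lipschitz constants $1/M_2$ and $1+\Lambda$. Hence, by (8),

$$|E(L_{jm}-R_{jm})|\le\begin{cases}\dfrac{M_1\delta_j}{M_2}+\dfrac{cM_1}{M_2^2N^2},&|m|>k,\\[3mm] \Lambda|f_{j+m}-f_j|+(1+\Lambda)\delta_j+\dfrac c{M_2N^2},&|m|\le k.\end{cases}$$

The lags of the first kind have total weight at most 1. Each of the $N$ lags of the second kind has weight at most $c_K/b$. With $\delta=n^{-1}\sum_j\delta_j$, it follows that

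$$|E(T)|\le\frac{cM_1}{M_2^2N^2}+\frac{c\,c_K}{M_2bN}+\frac{M_1\delta}{M_2}+\frac{c_KN\delta}b(1+2\Lambda).$$

Finally, $\sum_j|f_{j+1}-f_j|\le2D$, since the step from $n-1$ back to $0$ contributes at most $D$, as do all the other steps together. Thus $\sum_j|f_{j+m}-f_j|\le2D|m|$ and $\delta\le2Dk(k+1)/(Nn)$, which yields (5).

**Proof of (6):** Fix a lag $m$. The sum $\sum_jL_{jm}$ is an affine function of the independent counts, in which every count has a coefficient of absolute value at most $1+2\Lambda$. Its variance is therefore at most $nM_1(1+2\Lambda)^2$.

By (9), for either kind of lag, $E(R_{jm}^2)\le V/N$ with $V=cM_1(1+M_1)/M_2$. The variable $R_{jm}$ depends only on the counts $y_{j+l}$ with $l\in J=\{-k,\ldots,k\}\cup\{m\}$. So $R_{im}$ and $R_{jm}$ are independent unless $i-j$ is congruent modulo $n$ to a difference of two elements of $J$. There are at most $(2N-1)+2N<4N$ such differences. By the Cauchy–Schwarz inequality,

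$$\operatorname{var}\Big(\sum_jR_{jm}\Big)\le n\cdot4N\cdot\frac VN=4nV.$$

Hence $\operatorname{var}(T_m)\le C/n$ with $C=2M_1(1+2\Lambda)^2+8V$. Jensen's inequality applied to (13) gives $\operatorname{var}(T)\le\sum_mw_m\operatorname{var}(T_m)\le C/n$.

**Proof of (7):** The hypotheses imply $k\to\infty$ and $k^2\le bk\le b^2=o(n)$. So (5) and (6) give

$$bE|T|=O\Big(\frac b{k^2}+\frac1k+\frac{bk}n+\frac{k^2}n+\frac b{\sqrt n}\Big)\to0. \tag{14}$$

We claim that, for every $\varepsilon>0$,

$$\limsup_{n\to\infty}P(b\Delta\le\varepsilon^2/2)\le4\varepsilon\sqrt{M_1/M_2}. \tag{15}$$

This suffices. Indeed, for every $\eta>0$,

$$P(|T|\ge\eta\Delta)\le P(b\Delta\le\varepsilon^2/2)+\frac{2bE|T|}{\eta\varepsilon^2},$$

and (7) follows on letting $n\to\infty$ and then $\varepsilon\to0$.

**Proof of (15):** The inequality $\log x\le x-1$ at $x=\sqrt{v/u}$ gives $u\log(u/v)\ge2u-2\sqrt{uv}$ for $u,v>0$, and this remains true at $u=0$. Therefore

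$$d_j\ge\big(\hat f_j^{1/2}-f_j^{1/2}\big)^2\ge0. \tag{16}$$

If $b\Delta\le\varepsilon^2/2$, then at least $n/2$ indices $j$ satisfy $d_j\le\varepsilon^2/b$. Markov's inequality for the number of such indices gives

$$P(b\Delta\le\varepsilon^2/2)\le2\max_jP(d_j\le\varepsilon^2/b). \tag{17}$$

Let $j=j(n)$ attain the maximum. By (12) and the Cauchy–Schwarz inequality,

$$\sigma^2=\operatorname{var}(\hat f_j)=\sum_mw_m^2f_{j+m}\ge M_2/b.$$

The standardized variable $Z=(\hat f_j-E\hat f_j)/\sigma$ has characteristic function

$$E(e^{\mathrm itZ})=\exp\Big\{\sum_mf_{j+m}\big(e^{\mathrm itw_m/\sigma}-1-\mathrm itw_m/\sigma\big)\Big\}.$$

The exponent differs from $-t^2/2$ by at most

$$\frac{|t|^3}{6\sigma^3}\sum_mw_m^3f_{j+m}\le\frac{|t|^3c_K}{6b\sigma}\le\frac{|t|^3c_K}{6\sqrt{M_2b}}\to0.$$

So the distribution function of $Z$ converges to the standard normal one. The convergence is uniform because the limit is continuous.

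Once $\varepsilon^2/b\le M_2$, (16) shows that the event $d_j\le\varepsilon^2/b$ places $\hat f_j$ between the two numbers $(f_j^{1/2}\pm\varepsilon b^{-1/2})^2$. It thus places $Z$ in a nonrandom interval of length

$$\frac{4\varepsilon\sqrt{f_j/b}}{\sigma}\le4\varepsilon\sqrt{M_1/M_2}.$$

The standard normal density is less than $1/2$, so this event has probability at most $2\varepsilon\sqrt{M_1/M_2}+o(1)$. Substitution into (17) proves (15), and with it Theorem 1. ∎

## B Necessity of the Two Corrections

The following examples support Remark 1. They are not used in the proof of Theorem 1.

**The range of summation.** For $k\ge1$, replacing $|m|>k$ by $|m|\ge k$ in (4) changes the error from $T$ to $T-X$, where

$$X=\frac{w_k}n\sum_j\alpha_j^k(y_{j-k}+y_{j+k}).$$

Take $f\equiv e$, the uniform kernel, $b\sim n^{1/4}$ and $k\sim b^{2/3}$. These choices meet all the hypotheses of the original theorem. For large $n$ we have $w_k=1/b$. Also $\alpha_j^k=1+A_j$, and $E|A_jy_{j\pm k}|=O(N^{-1/2})$ by (9) and the Cauchy–Schwarz inequality. So $bX\to2e$ in mean, and by (14), $b(T-X)\to-2e$ in mean.

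Since $D=0$, the asserted bias bound is $o(1/b)$ with either power of $M_2$, and hence it fails. Moreover, $\log x\le x-1$ gives $d_j\le(\hat f_j-e)^2/e$, so that $E(b\Delta)\le1$ and $P(b\Delta\le2)\ge1/2$. Thus $(T-X)/\Delta$ does not tend to zero in probability either.

**The power of $M_2$.** Let $\lambda=e^{-3}$, and let $A$ and $B$ be as in Lemma 1. Since $G\ge-2.10898$, we have $E(A)>0$. Fix $k$ and take $f\equiv\lambda/N$, so that $D=0$ and $M_1=M_2$. Every $L_{jm}$ has mean zero, and (13) gives

$$E(T)=-(1-W)\frac{\lambda E(A)}N-W\frac{E(B)}N,\qquad W=\sum_{|m|\le k}w_m\le\frac{c_KN}b.$$

As $n,b\to\infty$, $|E(T)|$ tends to $\lambda E(A)/N$, whereas the bound with $M_2$ in place of $M_2^2$ tends to $C_1/N^2$. That bound would force $C_1\ge N\lambda E(A)$ for every odd $N$, which is impossible for a constant depending only on $K$.
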